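# Nearly Optimal Task Orders for Cyclic Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $T^{o(1)}$, the best worst-case performance of a fixed order of $T$ linear tasks in continual learning. We construct an explicit periodic order, depending only on $T$, for which the running average of the first $k$ iterates has forgetting at most $T^{o(1)}(1/k+T^2/k^2)$. This holds for all consistent tasks in every dimension. When the tasks have spectral gap $\mu$, the last iterate of the same order reaches accuracy $\varepsilon$ in $T^{o(1)}(1/\mu+T/\sqrt\mu)\log(1/\varepsilon)$ steps. We prove matching lower bounds for every fixed order. For $k\ge T^2$ and $\mu\le T^{-2}$, these are the rates of randomized block Kaczmarz, which the usual cyclic order misses by a factor $T^2$. Our order reads the multiplication table of a finite field in nested palindromes.

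## 1 Introduction

A model trained on one task at a time tends to lose accuracy on earlier tasks. Revisiting the tasks limits this forgetting, and for linear regression the effect can be quantified. Jeong, Kong, Needell, Swartworth and Ward [Jeo+23] proved that $m$ cycles through $T$ tasks leave forgetting $O(T^2/m)$, whatever the tasks and the dimension. In terms of the number of steps $k=mT$, this is $O(T^3/k)$. They also asked whether reordering the tasks can improve the bound.

Drawing a fresh random task at each step removes the dependence on $T$. The same contrast between cyclic and random orders is familiar for the Kaczmarz method, coordinate descent and Gibbs sampling. It is tempting to regard it as the price of determinism, since an adversary who knows the order can make consecutive tasks nearly identical.

We show that most of this price is avoidable. There is a single cycle, of length $T^{2+o(1)}$, that is asymptotically almost as good as a random order for all collections of tasks at once. We also identify the advantage that randomness retains.

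### 1.1 Problem Setup

We are given $T\ge2$ regression tasks $(X_j,y_j)$ in $d$ variables. An **order** is a sequence $\tau_1,\tau_2,\ldots$ in $[T]$, fixed before the tasks are chosen. Starting from $w_0\in\mathbb R^d$, the learner applies the block Kaczmarz update
$$w_t=w_{t-1}+X_{\tau_t}^+\,(y_{\tau_t}-X_{\tau_t}w_{t-1}),$$
which projects onto the solution space of task $\tau_t$. The **forgetting** of a model $w$ is
$$F(w)=\frac1T\sum_{j=1}^T\|X_jw-y_j\|^2 .$$
After a whole number of ordinary cycles, $F(w_k)$ is the quantity studied in [Evr+22; Jeo+23]. We keep equal weights for every order, so an order gains nothing by neglecting a task.

We consider both the last iterate $w_k$ and the running average $\bar w_k=\frac1k\sum_{t=1}^kw_t$. The average takes one extra vector of memory and has no effect on training.

#### 1.1.1 Normalizations

As in [Jeo+23], we assume that the tasks have a common solution and that $\|X_j\|\le1$. We move the common solution nearest to $w_0$ to the origin and assume $\|w_0\|\le1$. Then $w_t=P_{\tau_t}w_{t-1}$, where $P_j$ is the orthogonal projection onto $\ker X_j$. All iterates lie in $M^\perp$, where $M=\bigcap_j\ker X_j$, and $\|w_t\|$ is the distance to the solution set.

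Replacing $X_j$ by $I-P_j$ preserves the iterates and can only increase $F$. We therefore take
$$F(w)=\frac1T\sum_{j=1}^T\|(I-P_j)w\|^2 .$$
Thus $\sqrt F$ is a seminorm, bounded by the norm. For $\mu\in(0,1]$, the tasks have **gap at least $\mu$** if $F(w)\ge\mu\|w\|^2$ for all $w\in M^\perp$.

### 1.2 Observations

A uniformly random step from $w$ decreases the squared norm by exactly $F(w)$ in expectation. By telescoping and convexity, independent uniform tasks satisfy
$$\mathbb E\,F(\bar w_k)\le\frac1k,\qquad \mathbb E\,\|w_k\|^2\le(1-\mu)^k. \tag{1}$$

The cyclic order loses a factor $T^2$ in both bounds, as a planar example in the style of [Evr+22] shows. Let $k\ge T^2$, and let task $j$ be the line at angle $\min(j,T-j)/\sqrt k$ to the unit vector $w_0$. Each step turns by at most $1/\sqrt k$, and all the angles lie in $[0,1/2]$. So the first $k$ iterates and their averages have norm bounded below, although the gap is of order $T^2/k$. The same example defeats a back-and-forth sweep.

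The loss has two causes, each worth a factor $T$.

1. The steps within a cycle can line up, so the iterate travels far while losing little norm. The sinusoidal spiral of [Jeo+23] measures this effect: a product of $T$ projections can reverse a vector and lose only $O(1/T)$ of its length.
2. Each task is always met at the same point of the cycle, so its offset from the mean position persists under averaging.

For a palindromic product, the numerical range collapses into $[0,1]$. We address the first cause by using palindromes at many scales. We address the second by rearranging the tasks from one pass to the next.

### 1.3 Prior Work

**Bounds on forgetting.** For the cyclic order, [Evr+22] proved an upper bound of order $\min\{T^2/\sqrt k,\,T^2d/k\}$ and a lower bound of order $T^2/k$. [Jeo+23] obtained the dimension-free bound $O(T^3/k)$. For random orders, dimension-free bounds are now known for the last iterate as well [Att+25; DD26; SK26]. These hold in expectation for each fixed collection of tasks. They do not supply one order that works for all collections.

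**Cyclic versus random orders.** The linear rate in (1) goes back to [SV09; LL10]. Sun and Ye [SY21] proved that cyclic coordinate descent and Kaczmarz can be slower than their randomized versions by a factor of order $T^2$. Xiao, Xiao and Sun [XXS21] asked whether symmetrizing the sweep closes this gap, and showed that it does not for two standard symmetrizations. Related comparisons for Gibbs samplers appear in [GM24]. Good permutations chosen from the matrix are studied in [OZ17], and arithmetic orders are used heuristically in tomography [HM93]. We know of no earlier data-independent order with guarantees within $T^{o(1)}$ of (1).

**Techniques.** It is classical that a symmetric sweep is a positive operator; see, for example, [HR23]. Recursive symmetric products also occur in splitting formulas [Suz90]. The property of field multiplication that we use is the one behind universal hashing [CW79]. The second example in our lower bound adapts the chain construction of Woodworth and Srebro [WS16] to exact projections.

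### 1.4 Results

Throughout, let
$$h=\big\lceil\sqrt{\log_2T}\,\big\rceil,\qquad b=2^h,\qquad \Lambda=200\,b^{11}=2^{O(\sqrt{\log T})}=T^{o(1)} .$$
Section 2 defines an explicit order $\tau^\star$, depending only on $T$, whose period is at most $b^6T^2$.

**Theorem 1.** *Let $k\ge1$.*

*(a) For all tasks in every dimension, the order $\tau^\star$ satisfies*
$$F(\bar w_k)\le\Lambda\left(\frac1k+\frac{T^2}{k^2}\right).$$

*(b) For every order there are tasks and an initialization such that every convex combination $w$ of $w_0,\ldots,w_k$ satisfies*
$$F(w)\ge c\,\min\left\{1,\ \frac1k+\frac{T^2}{k^2}\right\},$$
*where $c>0$ is an absolute constant.*

For $k=mT$, the optimal forgetting is therefore $\frac1{mT}+\frac1{m^2}$ up to a factor $T^{o(1)}$. The same order is nearly optimal for linear convergence, with no averaging and no knowledge of the gap.

**Theorem 2.** *Let $k\ge1$ and $K=1/\mu+T/\sqrt\mu$.*

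*(a) For all tasks with gap at least $\mu$, the order $\tau^\star$ satisfies*
$$F(w_k)\le\|w_k\|^2\le2\exp\left(-\frac{k}{\Lambda K}\right).$$

*(b) For every order and every $\mu\le1/32$, there are tasks with gap at least $\mu$ and an initialization such that*
$$\|w_k\|^2\ge\frac18\exp\left(-\frac{68\,k}{K}\right).$$

The table compares the worst-case rates, with forgetting capped at a constant.

| Order | Forgetting of $\bar w_k$ | Steps per constant-factor error reduction |
|---|---|---|
| Cyclic or back-and-forth | $\Omega(T^2/k)$ | $\Omega(T^2/\mu)$ |
| Random, in expectation | $O(1/k)$ | $O(1/\mu)$ |
| $\tau^\star$ | $T^{o(1)}(1/k+T^2/k^2)$ | $T^{o(1)}(1/\mu+T/\sqrt\mu)$ |
| Every fixed order | $\Omega(1/k+T^2/k^2)$ | $\Omega(1/\mu+T/\sqrt\mu)$ |

The averaging in Theorem 1 cannot be dropped.

**Proposition 3.** *For every order and every $k\ge1$, there are tasks in $\mathbb R^2$ and an initialization with $F(w_k)\ge\min\{1/2,\ T/(48k)\}$.*

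The factor $\Lambda$ is not optimized, and it is large for moderate $T$. In the terms $1/k$ and $1/\mu$, the proofs give the smaller factor $200b^3$.

### 1.5 Notation for proof

Let $N=b^h=2^{h^2}$. Since $(h-1)^2<\log_2T\le h^2$, we have
$$T\le N\le b^2T/2,\qquad 2h\le b. \tag{2}$$

Let $\mathbb F$ be the field with $N$ elements, which we call **labels**. Fix a basis of $\mathbb F$ over $\mathbb F_2$. For $0\le a<N$, let $e(a)$ be the element whose coordinates are the binary digits of $a$. For $0\le i\le h$, the set $U_i=\{e(a):0\le a<b^i\}$ is an additive subgroup. Cutting the list $e(0),\ldots,e(N-1)$ into consecutive pieces of length $b^i$ gives exactly the cosets of $U_i$.

The label $e(a)$ stands for task $1+(a\bmod T)$. We write $P_x$ for the projection of the task with label $x$. Each task has at least $\lfloor N/T\rfloor\ge N/(2T)$ labels, so
$$F(w)\le\frac2N\sum_{x\in\mathbb F}\|(I-P_x)w\|^2. \tag{3}$$

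## 2 Folding the multiplication table

For a nonzero $c\in\mathbb F$, the **row** with multiplier $c$ is the sequence $c\,e(0),\ldots,c\,e(N-1)$. It lists each label once. The **table** is the concatenation of these $N-1$ rows and a second copy of the row with multiplier $1$. Its length is $N^2=b^{2h}$.

**Definition 4.** *For a sequence $S$ of length $1$, let $\operatorname{Fold}(S)=S$. If $S$ has length $b^i$ with $i\ge1$, cut it into consecutive pieces $S_1,\ldots,S_b$ of equal length and set*
$$\operatorname{Fold}(S)=\operatorname{Fold}(S_1)\cdots\operatorname{Fold}(S_b)\,\operatorname{Fold}(S_b)\cdots\operatorname{Fold}(S_1).$$
*Let $\xi_1,\xi_2,\ldots$ be the periodic repetition of the fold of the table. The order $\tau^\star$ visits the task with label $\xi_t$ at time $t$.*

The period is $(2b)^{2h}=b^2N^2$, but the order need not be stored. To compute $\xi_t$, take the last $2h$ digits of $t-1$ in base $2b$ and replace each digit $a$ by $\min(a,2b-1-a)$. The result, read in base $b$, is a position in the table.

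For $0\le i\le2h$, a **block of height $i$** is a set of times
$$\{r(2b)^i+1,\ \ldots,\ (r+1)(2b)^i\},\qquad r\in\mathbb Z_{\ge0}.$$
A block of height $i\ge1$ is the union of $2b$ blocks of height $i-1$, which we call siblings. An **$i$-piece** is one of the consecutive pieces of length $b^i$ into which the table divides. Three facts follow from Definition 4 by induction.

- The labels along a block of height $i$ form a palindrome, namely the fold of an $i$-piece.
- This block visits each position of its piece exactly $2^i$ times.
- If a block $u$ has height $n\ge i$, each $i$-piece inside the piece of $u$ corresponds to exactly $2^{n-i}$ blocks of height $i$ in $u$.

In particular, a block of height at least $h$ covers whole rows, so it visits all labels equally often.

For a block $v=\{s+1,\ldots,t\}$, define its displacement and its loss of squared norm by
$$\Delta_v=w_t-w_s,\qquad E_v=\|w_s\|^2-\|w_t\|^2 .$$
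The losses are nonnegative and add over consecutive blocks.

For an arbitrary sequence of $\ell$ projections, the squared displacement can be of order $\ell$ times the loss. On a block, this factor disappears.

**Lemma 5.** *Every block $v$ satisfies $\|\Delta_v\|^2\le E_v$.*

*Proof.* Let $B$ be the product of the projections along $v$. At height $0$, it is an orthogonal projection. At positive height, the labels form a palindrome of even length, so $B=C^*C$ for a product of projections $C$. In both cases $0\preceq B\preceq I$, and hence $(I-B)^2\preceq I-B^2$. Evaluate this inequality at $w_s$. $\square$

For a block $v$ of height less than $2h$, let $v^+$ be the union of its later siblings. If $v$ has height $0$, we also include $v$ itself in $v^+$.

**Lemma 6.** *Let $u$ be a block of positive height whose first time is $s+1$. For every $t\in u$,*
$$w_t-w_s=\sum_{v\subsetneq u:\ t\in v^+}\Delta_v, \tag{4}$$
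*where the sum is over blocks. Moreover, $\|w_t-w_s\|^2\le2b^2E_u$.*

*Proof.* The blocks in the sum are $\{t\}$ and the earlier siblings of those proper sub-blocks of $u$ that contain $t$. They partition $\{s+1,\ldots,t\}$, which proves (4). There are at most $2b$ of each height, and so at most $4bh\le2b^2$ in total. Their losses sum to at most $E_u$. Apply Cauchy–Schwarz and Lemma 5. $\square$

We next use the field structure. For $f:\mathbb F\to\mathbb R^d$ and a finite set of times $J$, write
$$\|f\|^2=\sum_{x\in\mathbb F}\|f(x)\|^2,\qquad f[J]=\sum_{t\in J}f(\xi_t).$$

**Lemma 7.** *Suppose $\sum_xf(x)=0$. Then $f[v]=0$ for every block $v$ of height at least $h$. If $u$ is a block of height at least $h$ and $0\le i<h$, then*
$$\sum_{v\subset u\text{ of height }i}\|f[v]\|^2\le2^{i+1}b^2N\,\|f\|^2 .$$

*Proof.* The first claim holds because such a block visits all labels equally often.

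The $i$-pieces of the row with multiplier $c$ are the cosets of $cU_i$. Distinct labels $x,x'$ share such a coset exactly when $(x-x')/c\in U_i$. This happens for exactly $b^i-1$ nonzero values of $c$. Therefore
$$
\begin{aligned}
\sum_{c\ne0}\ \sum_{A\in\mathbb F/cU_i}\Big\|\sum_{x\in A}f(x)\Big\|^2
&=(N-1)\|f\|^2+(b^i-1)\sum_{x\ne x'}\langle f(x),f(x')\rangle\\
&=(N-b^i)\|f\|^2,
\end{aligned}
$$
where the last step uses $\sum_xf(x)=0$. Each multiplier occurs at most twice in the table. So the sum of $\|\sum_{x\in A}f(x)\|^2$ over all $i$-pieces $A$ is at most $2N\|f\|^2$.

Let $n$ be the height of $u$. Each $i$-piece $A$ corresponds to at most $2^{n-i}$ blocks $v\subset u$, and each of these has $f[v]=2^i\sum_{x\in A}f(x)$. The sum in the statement is thus at most $2^{n-i}\cdot4^i\cdot2N\|f\|^2$. Finally, $2^n\le2^{2h}=b^2$. $\square$

Combining the lemmas gives our main estimate. Let $\bar w_u$ denote the mean of $w_t$ over $t\in u$.

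**Theorem 8.** *Every block $u$ of height between $h$ and $2h$ satisfies*
$$F(\bar w_u)\le\frac{100\,b^5N^2}{|u|^2}\,E_u .$$

*Proof.* Let $s+1$ be the first time in $u$. Each label occurs $|u|/N$ times in $u$. Let $z_x$ be the mean of $w_t$ over the times $t\in u$ with $\xi_t=x$, and set
$$f(x)=z_x-\bar w_u .$$
Then $\sum_xf(x)=0$. Each iterate in the mean $z_x$ is fixed by $P_x$, so $(I-P_x)z_x=0$. By (3),
$$F(\bar w_u)\le\frac2N\|f\|^2. \tag{5}$$

Using $\sum_xf(x)=0$ and then (4), we obtain
$$
\begin{aligned}
\frac{|u|}N\|f\|^2
&=\frac{|u|}N\sum_x\langle f(x),z_x-w_s\rangle\\
&=\sum_{t\in u}\langle f(\xi_t),w_t-w_s\rangle
=\sum_{v\subsetneq u}\langle f[v^+],\Delta_v\rangle .
\end{aligned} \tag{6}
$$
Blocks of height at least $h$ contribute nothing, by the first claim of Lemma 7.

Fix a height $i<h$, and let $v$ range over the blocks of that height in $u$. Each $v^+$ is a union of at most $2b$ such blocks, and each block is used in at most $2b$ of these unions. Cauchy–Schwarz and Lemma 7 give
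$$\sum_v\|f[v^+]\|^2\le4b^2\sum_v\|f[v]\|^2\le2^{i+3}b^4N\|f\|^2 .$$
These blocks partition $u$, so Lemma 5 gives $\sum_v\|\Delta_v\|^2\le E_u$. Height $i$ therefore contributes at most $2^{i/2}\sqrt{8b^4NE_u}\,\|f\|$ to (6). Since $\sum_{i<h}2^{i/2}\le\frac52\sqrt b$, we conclude that
$$\frac{|u|}N\|f\|^2\le\sqrt{50\,b^5NE_u}\,\|f\|,
\qquad\text{and hence}\qquad
\|f\|^2\le\frac{50\,b^5N^3}{|u|^2}E_u. \tag{7}$$
Substitute this into (5). $\square$

For a full period, $|u|=b^2N^2$, and the estimate reads $F(\bar w_u)\le100b^3E_u/|u|$. This is the deterministic counterpart of the identity behind (1): the loss of squared norm per step controls the forgetting.

## 3 Application to forgetting bounds

*Proof of Theorem 1(a).* Partition $\{1,\ldots,k\}$ from left to right into the following parts:

- $\lfloor k/(b^2N^2)\rfloor$ blocks of height $2h$;
- fewer than $2b$ blocks of each height $2h-1,\ldots,h$;
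- a remainder of fewer than $(2b)^h=bN$ times.

By (2), the number of blocks is $p\le k/(b^2N^2)+b^2$. Their losses sum to at most $1$, and every iterate has $F(w_t)\le1$. Since $\sqrt F$ is a seminorm, Theorem 8 gives
$$k\sqrt{F(\bar w_k)}\le10\,b^{5/2}N\sum_u\sqrt{E_u}+bN\le10\,b^{5/2}N\sqrt p+bN .$$
Squaring and using (2) again,
$$k^2F(\bar w_k)\le200\,b^5N^2p+2b^2N^2\le200\,b^3k+51\,b^{11}T^2 .\qquad\square$$

A small average need not imply a small last iterate, because the iterates might circle the origin. Lemma 6 excludes this. It is the reason for continuing the folding above the scale of one row.

*Proof of Theorem 2(a).* Let $u$ be a block of length $\ell=(2b)^n$, where $h\le n\le2h$, with first time $s+1$. Lemma 6 and convexity give $\|w_s-\bar w_u\|^2\le2b^2E_u$. Since $\bar w_u\in M^\perp$, we also have $\|\bar w_u\|^2\le F(\bar w_u)/\mu$. By Theorem 8,
$$\|w_s\|^2\le D\,E_u,\qquad D=4b^2+\frac{200\,b^5N^2}{\mu\ell^2}.$$
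So each block of length $\ell$ multiplies the squared norm by at most $1-1/D$. The norm never increases and $D\ge16$, whence
$$\|w_k\|^2\le(1-1/D)^{\lfloor k/\ell\rfloor}\le2e^{-k/(\ell D)} .$$

Choose the largest $n\in[h,2h]$ with $\ell\le bN/\sqrt\mu$. One exists because $(2b)^h=bN$ and $\mu\le1$. Either $n=2h$, in which case $\ell=b^2N^2$, or $\ell>N/(2\sqrt\mu)$. In both cases
$$\ell D=4b^2\ell+\frac{200\,b^5N^2}{\mu\ell}
\le\frac{200\,b^3}{\mu}+\frac{401\,b^5N}{\sqrt\mu}
\le\frac{200\,b^3}{\mu}+\frac{201\,b^7T}{\sqrt\mu}.$$
This is at most $\Lambda K$. $\square$

## 4 Lower bounds

Two examples account for the two terms in each theorem. We use the inequality $1-a\ge e^{-2a}$ for $0\le a\le1/2$.

**Lemma 9.** *Fix an order, $k\ge1$ and $0<\mu\le1/32$. For each of the following statements, there are tasks with $M=\{0\}$ and gap at least $\mu$, and a unit vector $w_0$, for which it holds.*

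*(a) Every convex combination $w$ of $w_0,\ldots,w_k$ has $\|w\|^2\ge e^{-24\mu k}$.*

*(b) Every affine combination $w$ of $w_0,\ldots,w_k$ has $\|w\|^2\ge\frac18e^{-34\sqrt\mu\,k/T}$.*

*Proof.* (a) Take unit vectors $a_1,a_2\in\mathbb R^2$ with inner product $\rho=1-3\mu$. Let $\lceil T/2\rceil$ tasks have solution space $\mathbb Ra_1$, and let the others have solution space $\mathbb Ra_2$. Each group contains at least $T/3$ tasks. The projections onto the two normal directions have a sum with smallest eigenvalue $1-\rho$. So the gap is at least $(1-\rho)/3=\mu$.

Start at $w_0=a_1$. Up to time $k$, every iterate has the form $\rho^na_i$ with $n\le k$. Its inner product with $a_1$ is at least $\rho^{k+1}\ge\rho^{2k}$, and the same holds for convex combinations. Thus $\|w\|^2\ge\rho^{4k}\ge e^{-24\mu k}$.

(b) Divide the first $k$ steps into $p$ consecutive phases of $\lfloor T/2\rfloor$ steps, the last possibly shorter. Then $p\le3k/T+1$. Set $\delta=\sqrt{8\mu}\le1/2$ and $q=1-\delta$. On $\mathbb R^{2p}$, consider the equations
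$$w(r)-q\,w(r-1)=0,\qquad r=1,\ldots,2p,$$
with the convention $w(0)=0$. Their coefficient matrix $A$ is the identity minus $q$ times a shift. Hence $\|A\|\le2$ and $\|Aw\|\ge\delta\|w\|$.

Give task $j$ equation $r$ unless $r\le p$ and $j$ is visited in phase $r$. Let $X_j$ consist of the corresponding rows of $A/2$. Every equation belongs to at least half of the tasks, so
$$\frac1T\sum_j\|X_jw\|^2\ge\frac18\|Aw\|^2\ge\mu\|w\|^2 .$$

Let $w_0$ be the unit vector proportional to $(q,q^2,\ldots,q^{2p})$. It satisfies every equation except the first. We claim that throughout phase $r$, the iterate agrees with $w_0$ on coordinates $r,\ldots,2p$.

A task visited in phase $r$ lacks equation $r$. Its equations therefore split into those involving only coordinates below $r$ and those involving only coordinates $r,\ldots,2p$. Its projection acts separately on these two groups of coordinates. By induction, the equations in the second group already hold, so those coordinates do not change. This proves the claim.

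Every affine combination $w$ of the iterates thus agrees with $w_0$ on the last $p$ coordinates. Since $q\ge1/2$,
$$\|w\|^2\ge\frac{q^{2p}}{1+q^{2p}}\ge\frac18\,q^{6k/T}\ge\frac18\,e^{-12\delta k/T}\ge\frac18\,e^{-34\sqrt\mu\,k/T}.\qquad\square$$

*Proof of Theorems 1(b) and 2(b).* In both examples $F(w)\ge\mu\|w\|^2$. Lemma 9(a) with $\mu=1/(32k)$ gives $F(w)\ge1/(68k)$. Lemma 9(b) with $\mu=34^{-2}\min\{1,T^2/k^2\}$ gives $F(w)\ge\mu/(8e)$. Choosing the example with the larger bound proves Theorem 1(b).

For a given $\mu$, one of the two examples has
$$\|w_k\|^2\ge\tfrac18\exp\big(-34k\min\{\mu,\sqrt\mu/T\}\big).$$
The minimum is at most $2/K$, which proves Theorem 2(b). $\square$

**Remark 10.** The proof of Lemma 9(b) still applies if each projection may start from any affine combination of earlier iterates. So when $\mu\ge T^{-2}$, no fixed order with momentum has a worst-case rate better than that of $\tau^\star$ by more than a factor $O(\Lambda)$.

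*Proof of Proposition 3.* Let $g=\lfloor T/2\rfloor$. Suppose first that fewer than $g$ distinct tasks are visited. Set $X_j=0$ for those tasks and $X_j=I$ for the rest. For a unit vector $w_0$, this gives $F(w_k)\ge1/2$.

Otherwise, let $S$ consist of the $g$ most recently visited tasks. Some $j_0\in S$ is visited $n$ times, where $1\le n\le k/g\le3k/T$. Take two lines at an angle $\theta$ with $\sin^2\theta=1/(4n)$. Assign the first line to all tasks outside $S$ and the second to $j_0$. Set $X_j=0$ for the other tasks in $S$.

Start at a unit vector on the first line. The iterate changes lines at most $2n$ times, so $\|w_k\|^2\ge(1-\frac1{4n})^{2n}\ge\frac12$. It ends on the second line, because only tasks in $S$ follow the last visit to $j_0$. At least half of the tasks lie outside $S$, so
$$F(w_k)\ge\frac1{16n}\ge\frac T{48k}.\qquad\square$$

This bound is also sharp up to $T^{o(1)}$. Repeat a single block of height $h$, with operator $B$, for $m$ rounds, so that $k=mbN$. The block visits every task, so Lemma 6 applied to one further round gives
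$$F(w_k)\le2b^2\langle w_0,B^{2m}(I-B^2)w_0\rangle\le\frac{2b^2}m\le\frac{b^5T}k .$$

## 5 Other updates

The upper bounds use no property of $\mathbb R^d$ beyond its inner product. They hold in any Hilbert space and apply to several other methods.

**Gradient steps and regularized learning.** Replace $P_j$ by any self-adjoint $B_j$ with $0\preceq B_j\preceq I$, and set $F(w)=\frac1T\sum_j\langle w,(I-B_j)w\rangle$. This covers ridge-regularized updates. It also covers the gradient step $B_j=I-X_j^\top X_j$, for which $F$ is exactly the original forgetting. Theorems 1(a) and 2(a) remain true with $3\Lambda$ in place of $\Lambda$, where $M$ is now the common fixed space.

Indeed, Lemmas 5–7 and the bound (7) are unchanged, and only (5) needs modification. Let $R_x=(I-B_x)^{1/2}$. Since $B_x^2(I-B_x)\preceq I-B_x^2$, we have $\|R_{\xi_t}w_t\|^2\le\|w_{t-1}\|^2-\|w_t\|^2$. By convexity, $\frac1N\sum_x\|R_xz_x\|^2\le E_u/|u|$. As $|u|\le b^2N^2$,
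$$F(\bar w_u)\le\frac4N\|f\|^2+\frac{4E_u}{|u|}\le\frac{201\,b^5N^2}{|u|^2}E_u .$$
Section 3 now applies with this constant.

**Nonuniform sampling.** Let $(p_j)$ be any distribution on the tasks. Run the construction with $2T$ in place of $T$, and give task $j$ at least $\lceil Np_j/2\rceil$ labels. This is possible because $N/2+T\le N$. Then (3), and hence both upper bounds, hold for the $p$-weighted forgetting and its gap, with $2T$ in place of $T$. This includes the row-norm sampling of [SV09].

**Coordinate descent.** Consider a quadratic with Hessian $A\succ0$, split into $T$ coordinate blocks, and let $D$ be the block diagonal of $A$. Exact minimization over one block acts on the error as an orthogonal projection in the inner product defined by $A$. The gap is $1/(T\kappa)$, where $\kappa=1/\lambda_{\min}(D^{-1}A)$. The order $\tau^\star$ therefore needs
$$T^{o(1)}\big(\kappa+\sqrt{T\kappa}\big)$$
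epochs of $T$ updates to halve the error. Random coordinate descent needs $O(\kappa)$ epochs, while the cyclic order can need on the order of $T^2\kappa$ [SY21].

**Gibbs sampling.** For a distribution $\pi$ on $T$ variables, resampling one variable acts on densities as an orthogonal projection in $L^2(\pi)$. Here $\mu$ is the spectral gap of the random scan. Under the fixed scan $\tau^\star$, the $\chi^2$-divergence from $\pi$ decays at the rate in Theorem 2(a), for every $\pi$.

## 6 Future Work

Our upper and lower bounds differ by a factor $2^{O(\sqrt{\log T})}$. Is there an order that attains the lower bounds up to an absolute constant, and can its period be polynomial in $T$?

The lower bound $T/\sqrt\mu$ uses tasks with many equations, so single-row tasks may admit better orders. Finally, Lemma 5 relies on linearity. We do not know the best fixed order for projections onto general convex sets, which arise in continual classification.
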